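\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ER}{\exists\R}
\newcommand{\FER}{\forall\R}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\MID}{\NP^{\ER\cap\FER}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\WF}{\textnormal{\textsc{WFault}}}
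\newcommand{\ETRINV}{\textnormal{\textsc{Etr-Inv}}}

\title{Parameter Faults in Neural Networks:\\
A Classification of Polyhedral and Convex Fault Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fault model is the set of matrices by which a block of weights may deviate
from its nominal value. Wurm proved that reachability under faults is
$\ER$-complete when a parameter may be shared by two edges, and asked what
happens without sharing. We classify the problem by fault model, for networks
of identity and $\ReLU$ nodes whose blocks fail independently, each according
to one of finitely many fixed compact models.

For finite unions of rational polytopes there is a dichotomy. The problem is
NP-complete if, in every model, the relation between the input of a block and
its possible outputs is semilinear. In all other cases it is $\ER$-complete.
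A polytope is on the NP side exactly when each of its edges that is exposed by
a functional $E\mapsto u^{\mathsf T}Ex$ has a direction of rank one. In
particular, interval faults without sharing are NP-complete, and every sharing
pattern of rank at least two gives $\ER$-completeness.

For convex semialgebraic models the complexity is governed by two finiteness
conditions, one on the inputs of a block and one on its outputs. If all models
satisfy both, the problem is in NP. If all satisfy the same one, it is in
$\MID$. Otherwise it is $\ER$-complete, provided that instances may use
finitely many algebraic constants depending on the models. With no complexity
assumption, the same conditions determine which convex models have an exact
mixed-integer linear or mixed-integer convex encoding.
\end{abstract}

\section{Introduction}

Suppose that a block of weights in a feedforward network is known only up to
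an additive error $E$, taken from a set $U$ of matrices. When the block reads
the vector $x$, the nodes it feeds receive the extra signal $Ex$. Nothing else
in that evaluation of the network depends on $E$. The matrix can therefore be
projected away, and what remains of it is the relation
\[
  R_U\ :=\ \{(x,Ex): x\in\R^n,\ E\in U\}.
\]
To ask whether some fault drives the network into an unsafe region is to ask
whether a system of linear inequalities, activation constraints and copies of
$R_U$ has a solution.

Wurm \cite{Wurm} showed that this question is $\ER$-complete, even for
identity activations, whereas reachability in a fixed $\ReLU$ network is
NP-complete \cite{Katz,SL}. He attributes the difference to the product of an
unknown weight with an unknown node value. His reduction reads a parameter on
two edges, and the first problem he leaves open is whether this can be avoided.

It cannot, unless $\NP=\ER$, because a product may disappear in the
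projection. For a single weight with error in $[-1,1]$, the relation $R_U$ is
$|y|\le|x|$, a union of two polyhedra. This raises a more general question:
for which sets $U$ does enough of the product survive to encode real
arithmetic? Interval tolerances, convolutional sharing, discrete faults
combined with drift, and balls in the usual matrix norms are all instances.

We answer the question for polyhedral and for convex models by studying one
function, the distance from $y$ to the set $Ux$. If its Hessian takes both
signs, the fault problem is $\ER$-hard. Most of our work concerns the
remaining cases. For a polyhedral model, a Hessian that is not identically
zero must take both signs, which gives a dichotomy. For a convex model, the
absence of either sign forces a finite global structure on $R_U$, and that
structure gives an algorithm.

\subsection{Contributions}

In (C1)--(C3) a finite set of compact fault models is fixed, and different
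blocks of the network fail independently.

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item A dichotomy for finite unions of rational polytopes
(Theorem~\ref{thm:poly}). Reachability under faults is NP-complete if every
$R_U$ is semilinear, and $\ER$-complete otherwise. For a polytope the two
cases are distinguished by the ranks of certain edge directions
(Theorem~\ref{thm:edge}).

\item A classification of convex semialgebraic models by two conditions,
input-finiteness and output-finiteness (Theorem~\ref{thm:convex}). Together
they give membership in NP. Either one, if shared by all the models, reduces
the problem to a Boolean guess and one convex minimisation. Every other case
is $\ER$-complete over a number field depending on the models. In the
intermediate case we prove an upper bound but no completeness result.

\item An unconditional counterpart (Corollary~\ref{cor:mip}). On bounded
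inputs, a convex model has an exact mixed-integer convex encoding if and only
if it is input-finite. It has an exact mixed-integer linear encoding if and
only if it satisfies both conditions.

\item A dichotomy for interval faults with weight sharing, valid for every
class of sharing patterns, finite or not (Corollary~\ref{cor:sharing}). The
dividing line is rank one. This settles the first open problem of
\cite{Wurm}. We also settle, for $\ReLU$ networks, its question about a single
corrupted parameter (Proposition~\ref{prop:few}).
\end{enumerate}

\subsection{Related work}

The closest result is the $\ER$-completeness theorem of \cite{Wurm}, which in
our terms concerns the model $\{\theta I_2:|\theta|\le1\}$. The elimination of
independent interval coefficients is due to Oettli and Prager \cite{OP}. It
has been extended to parameters that enter with rank one or in a single
equation; see Hlad\'ik \cite{Hladik} for these extensions and \cite{HHC} for
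the associated NP-hardness results. For networks with interval weights, a
mixed-integer encoding was given by Prabhakar and Afzal \cite{PA}. The upper
bound for rank-one sharing is thus an application of a known idea. What we add
is the converse, and a criterion covering all polyhedral and all convex
models. Dependent uncertain coefficients are also known to cause
$\ER$-hardness in parametric Markov chains \cite{WJPK}.

Bodirsky, Jonsson and von Oertzen \cite{BJO} studied NP-hardness for
semialgebraic extensions of linear programming. Miltzow and Schmiermann
\cite{MS} proved that addition, one convexly curved and one concavely curved
binary inequality give $\ER$-hardness under regularity and rationality
assumptions. They leave the case of concave constraints open.
Section~\ref{sec:hard} uses their method of working at a doubly exponentially
small scale, where a curve is indistinguishable from its Taylor parabola. We
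prove the version we need in full. Marker, Peterzil and Pillay \cite{MPP}
showed that addition, order and any non-semilinear semialgebraic set define
multiplication on an interval. Their definitions may use negation and
universal quantifiers, neither of which a reachability instance provides.

Our upper bounds draw on two further ideas. Duality places semidefinite
feasibility in $\ER\cap\FER$ \cite{Ramana}, and reverse convex programs have
optimal solutions described by their active constraints \cite{HJ}. The
obstruction to mixed-integer convex encodings is a form of the midpoint
argument of Lubin, Vielma and Zadik \cite{LVZ}. For background on $\ER$ we
refer to \cite{Compendium}.

\section{Preliminaries}

Networks are layered and feedforward, as in \cite{Wurm}. Each node applies the
identity or $\ReLU$ to an affine form in the values of the preceding layer. An
\emph{LP specification} is a finite system of non-strict linear inequalities.

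The numbers in an instance belong to a fixed real number field $K$ and are
written in a fixed basis of $K$ over $\Q$. For polyhedral models we only need
$K=\Q$. Semialgebraic sets and functions are understood to be definable with
rational coefficients, which allows real algebraic constants. A closed set is
\emph{semilinear} if it is a finite union of polyhedra. The class $\MID$
consists of the languages accepted in nondeterministic polynomial time with an
oracle from $\ER\cap\FER$.

We rely on three standard results.

\begin{theorem}[\cite{AAM}]\label{thm:inv}
The following problem $\ETRINV$ is $\ER$-complete: decide whether a system of
equations of the forms $\xi_a+\xi_b=\xi_c$ and $\xi_a\xi_b=1$ has a solution
with all variables in $[\frac12,2]$.
\end{theorem}

The next statement follows from the coefficient bounds for quantifier
elimination \cite[Ch.~14]{BPR} and Cauchy's bound on roots.

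\begin{theorem}\label{thm:gap}
There is a polynomial $q$ such that, if $Z\subseteq\R$ is defined by an
existential formula of length at most $s$, then every non-zero boundary point
of $Z$ has absolute value strictly between $2^{-2^{q(s)}}$ and $2^{2^{q(s)}}$.
\end{theorem}

\begin{theorem}[Cell decomposition; see \cite{BCR,vdD}]\label{thm:cad}
For finitely many semialgebraic functions on $\R^d$ there is a cylindrical
decomposition of $\R^d$ into finitely many connected semialgebraic analytic
cells, on each of which all the functions are analytic.
\end{theorem}

\subsection{Fault models}

\begin{definition}\label{def:model}
A \emph{fault model} is a non-empty compact semialgebraic set
$U\subseteq\R^{m\times n}$. It is \emph{polyhedral} if it is a finite union of
polytopes with rational vertices. We write $Ux:=\{Ex:E\in U\}$ and call
$R_U=\{(x,y):y\in Ux\}$ its \emph{transfer relation}.

A \emph{site} of type $U$ in a network consists of $n$ source nodes, $m$
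target nodes and a tolerance $\delta\ge0$. Source $j$ must lie in the layer
preceding target $i$ whenever $E_{ij}\ne0$ for some $E\in U$. The
\emph{fault} $E\in U$ adds $\delta E_{ij}$ to the weight from source $j$ to
target $i$.
\end{definition}

Throughout, $\Gamma$ is a fixed finite set of fault models, at least one of
which has more than one element.

\begin{problem}[$\WF_K(\Gamma)$]
Given a network with a list of sites of types in $\Gamma$, and LP
specifications $A$ and $B$, decide whether there are a fault at each site and
an input in $A$ for which the output lies in $B$.
\end{problem}

Introducing variables for the faults and the node values shows that
$\WF_K(\Gamma)\in\ER$. A \emph{$\Gamma$-system} is a conjunction of non-strict
linear inequalities over $K$ and constraints $(x,y)\in R_U$ with $U\in\Gamma$,
where $x$ and $y$ are tuples of variables.

\begin{lemma}\label{lem:system}
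\begin{enumerate}[label=(\roman*),leftmargin=*]
\item From an instance of $\WF_K(\Gamma)$ and a choice of phase for each
$\ReLU$ node, one can compute a $\Gamma$-system in polynomial time, such that
the instance is positive if and only if one of these systems is solvable.
\item Solvability of $\Gamma$-systems reduces to $\WF_K(\Gamma)$ for identity
networks without hidden layers. The nominal weights and the positive
tolerances of the sites may be prescribed arbitrarily. If the system includes
bounds on all its variables, $\ReLU$ may replace the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a variable for each node value and a vector $y$ for each site.
Require $(x,y)\in R_U$, where $x$ lists the values of the sources, and add
$\delta y_i$ to the affine form at target $i$. Once the phases are fixed, all
other conditions are linear. A faulty evaluation gives a solution. Conversely,
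given a solution, choose at each site a matrix $E\in U$ with $y=Ex$. By
induction on the layers, the node variables are the values computed under
these faults.

(ii) After adding copies of variables, we may assume that no tuple repeats a
variable. Make every variable an input, and copy it to an output along a
fault-free edge. For each constraint $(x,y)\in R_U$ add $m$ outputs that read
$x$ through a site with nominal matrix $W$ and tolerance $\delta>0$. They
compute $Wx+\delta Ex$. Let $B$ impose the linear inequalities on the copies
and require these $m$ outputs to equal $Wx+\delta y$. If the variables are
bounded, put the bounds into $A$, give the outputs a bias large enough to keep
them positive, and subtract it in $B$. Then $\ReLU$ acts as the identity.
\end{proof}

All our lower bounds for $\WF_K(\Gamma)$ are proved for bounded
$\Gamma$-systems. They therefore hold under the restrictions in (ii).

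\begin{lemma}\label{lem:nphard}
$\WF_K(\Gamma)$ is NP-hard whenever $K$ contains two constants depending on
$\Gamma$. For polyhedral $\Gamma$ these are rational.
\end{lemma}

\begin{proof}
Choose $U\in\Gamma$ and rational vectors $u,x_0$ such that $u\cdot Ex_0$ is
not constant on $U$. Let $c-r$ and $c+r$ be its minimum and maximum. Consider
the system
\[
  (sx_0,y)\in R_U,\qquad u\cdot y-cs=r,\qquad -1\le s\le1 .
\]
The first constraint implies $|u\cdot y-cs|\le r|s|$, so $s=\pm1$. Both values
are possible, using a maximising and a minimising $E$ respectively. Thus
$\Gamma$-systems express linear inequalities over Boolean variables.
\end{proof}

\subsection{The distance function}

For a fault model $U$ put
\[
  \psi(x,y):=\min_{E\in U}\|y-Ex\|_\infty,\qquad
  h(x,u):=\max_{E\in U}u^{\mathsf T}Ex .
\]
Both functions are semialgebraic. The function $\psi$ is Lipschitz and
vanishes exactly on $R_U$. The function $h$ is convex and positively
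homogeneous in each argument. The epigraph of $\psi$ is available inside a
$\Gamma$-system, since
\begin{equation}\label{eq:epi}
  t\ge\psi(x,y)\iff
  \exists y':\ (x,y')\in R_U\ \text{ and }\ -t\le y_i-y_i'\le t
  \text{ for all } i.
\end{equation}
If $U$ is convex, the minimax theorem gives
\begin{equation}\label{eq:dual}
  \psi(x,y)=\max_{\|u\|_1\le1}\bigl(u\cdot y-h(x,u)\bigr),
\end{equation}
so $\psi$ is convex in $y$. A maximiser $u$ is a subgradient in $y$. Hence,
for convex $U$ and wherever $\psi$ is differentiable,
\begin{equation}\label{eq:grad}
  \psi(x,y)=u\cdot y-h(x,u)\quad\text{with}\quad u=\nabla_y\psi(x,y).
\end{equation}

Let $\Omega$ be the union of the open cells in a decomposition for $\psi$. It
is dense and has finitely many components.

\begin{definition}
The model $U$ \emph{bends up} if the Hessian of $\psi$ has a positive
eigenvalue at some point of $\Omega$. It \emph{bends down} if the Hessian has
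a negative eigenvalue at some point of $\Omega$. It is \emph{flat} if it does
neither.
\end{definition}

By density and continuity these properties do not depend on the decomposition.
They are first-order properties of $U$, and hence decidable.

\begin{lemma}\label{lem:flat}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $U$ is flat, then $R_U$ is semilinear, with algebraic coefficients.
\item If $U$ bends down, then $R_U$ is not a countable union of convex sets.
\item If $U$ is not flat, then $R_U$ is not a countable union of polyhedra.
\item If all models in $\Gamma$ are flat, then $\WF_K(\Gamma)\in\NP$ for every
$K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On each component of $\Omega$ the function $\psi$ is affine, with
definable and therefore algebraic coefficients. Let $\ell_1,\dots,\ell_r$ be
the distinct affine functions that occur. By density, $\psi$ agrees with one
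of them at every point. By continuity, it agrees with a single one on each
open cell of the arrangement of the sets $\{\ell_i=\ell_j\}$, $i\neq j$. So
$\psi$ is piecewise linear and its zero set is semilinear.

(ii), (iii) If $R_U$ is a countable union of convex sets, or of polyhedra,
then by \eqref{eq:epi} so is the epigraph of the restriction of $\psi$ to any
line. If $U$ bends down, some restriction is strictly concave on an interval.
A convex subset of its epigraph contains at most one point of the graph over
that interval, so countably many do not suffice. If $U$ bends up, some
restriction is strictly convex on an open interval. A polyhedron inside the
epigraph can contain points of that arc only as vertices, and again countably
many do not suffice.

(iv) Guess the phases and one polyhedron of $R_U$ for each site. This leaves a
system of linear inequalities over a fixed number field. If it is solvable, a
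solution is obtained by solving a non-singular square subsystem as equations
and setting the other variables to zero. Guess the subsystem and check the
solution.
\end{proof}

\section{Curvature of both signs}\label{sec:hard}

Call a set \emph{expressible} if it is a coordinate projection of the solution
set of a bounded $\Gamma$-system.

\begin{definition}\label{def:square}
$\Gamma$ \emph{approximates squares} over $K$ if there are a rational $\rho>0$
and functions $f,g$, both of the form $s^2+O(|s|^3)$ near $0$, such that
\[
  \{(s,t)\in[-\rho,\rho]^2:t\ge f(s)\}
  \quad\text{and}\quad
  \{(s,t)\in[-\rho,\rho]^2:t\le g(s)\}
\]
are expressible.
\end{definition}

\begin{lemma}\label{lem:gadget}
If some model in $\Gamma$ bends up and some model in $\Gamma$ bends down, then
$\Gamma$ approximates squares over some real number field.
\end{lemma}

\begin{proof}
For the first model choose a rational point $z_0\in\Omega$ and a rational
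direction $v$ with
\begin{equation}\label{eq:taylor}
  \psi(z_0+sv)=a+bs+cs^2+O(|s|^3),\qquad c>0 .
\end{equation}
The numbers $a,b,c$ are definable, hence algebraic. Put
$f(s):=(\psi(z_0+sv)-a-bs)/c$. Then $t\ge f(s)$ is equivalent to
$a+bs+ct\ge\psi(z_0+sv)$, which is expressible by \eqref{eq:epi}. For the
second model do the same with $c<0$. Division by $c$ now reverses the
inequality and yields $t\le g(s)$. Adjoin the six constants to $\Q$.
\end{proof}

\begin{proposition}[after \cite{MS}]\label{prop:hard}
If $\Gamma$ approximates squares over $K$, then $\WF_K(\Gamma)$ is
$\ER$-complete.
\end{proposition}

\begin{proof}
Shrink $\rho$ so that $\rho\le\frac14$ and, for a constant $C$,
\[
  |f(s)-s^2|,\ |g(s)-s^2|\ \le\ C|s|^3\ \le\ s^2/2\qquad(|s|\le\rho).
\]
We can express any inequality of the form ``sum $\le$ linear form'' in which
the sum contains values of $f$ with positive coefficients and values of $g$
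with negative coefficients, at arguments in $[-\rho,\rho]$. To do so, replace
each $f(s)$ by a new variable $t\ge f(s)$ and each $g(s)$ by a new variable
$t\le g(s)$.

Take an instance of $\ETRINV$. Let $Z$ be the set of $\eta\ge0$ for which some
assignment in $[\frac12,2]$ satisfies the additions exactly and the inversions
up to error $\eta$. By compactness, $Z$ is empty or a closed ray. By
Theorem~\ref{thm:gap} we can compute a polynomially bounded $k$ such that,
with $D:=2^k$, the instance is satisfiable whenever $2^{-D}\in Z$. Increase
$k$ so that also $2^D\ge\max(192C,4/\rho)$.

\emph{Two small numbers.} For a constant $e_0\in(0,\rho]$ consider the
constraints
\[
  \tfrac12f(e_i)\le e_{i+1}\le2g(e_i)\qquad(0\le i<k).
\]
They are satisfied by $e_{i+1}=e_i^2$. Every solution has
$e_i^2/4\le e_{i+1}\le4e_i^2\le\rho$, and therefore
$(e_0/4)^D\le e_k\le(4e_0)^D$. Fix an integer $M\ge9$ with $2^{-2M}\le\rho$.
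Use two such chains, starting at $2^{-2M}$ and $2^{-5M}$, and call their last
variables $\varepsilon$ and $\tau$ respectively. In every solution these are
positive, $4\varepsilon\le\rho$, and
\begin{equation}\label{eq:scales}
  \tau/\varepsilon^2\le2^{-(M-6)D}\le2^{-D},\qquad
  \varepsilon^3/\tau\le2^{-(M-8)D}\le2^{-D}.
\end{equation}

\emph{The equations.} Represent $\xi_a$ by a variable
$z_a\in[\varepsilon/2,2\varepsilon]$, standing for $\varepsilon\xi_a$. An
addition becomes $z_a+z_b=z_c$. An inversion $\xi_a\xi_b=1$ says that
\[
  p:=(z_a+z_b)^2-(z_a-z_b)^2-(2\varepsilon)^2=4(z_az_b-\varepsilon^2)
\]
vanishes. In its place we impose
\begin{align*}
  f(z_a+z_b)-g(z_a-z_b)-g(2\varepsilon)&\le\tau,\\
  f(z_a-z_b)+f(2\varepsilon)-g(z_a+z_b)&\le\tau .
\end{align*}
All arguments have absolute value at most $4\varepsilon$. The left sides
therefore differ from $p$ and $-p$ respectively by at most
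$192C\varepsilon^3\le\tau$.

\emph{Correctness.} A solution of the $\ETRINV$ instance gives $p=0$ for every
inversion, and hence a solution of the system. Conversely, in a solution of
the system $|p|\le2\tau$. The numbers $\xi_a:=z_a/\varepsilon$ then lie in
$[\frac12,2]$ and satisfy the additions. By \eqref{eq:scales} they satisfy
$|\xi_a\xi_b-1|\le2^{-D}$ for every inversion, so the instance is satisfiable.
The system has polynomial size and its variables are bounded by a constant.
Lemma~\ref{lem:system}(ii) completes the reduction.
\end{proof}

\section{Polyhedral fault models}\label{sec:poly}

Polyhedral models need not be convex. Besides boxes with linear dependencies
they include, for example, a finite choice of discrete faults combined with a
continuous drift, and interval faults affecting only a few weights of a block.

\begin{theorem}\label{thm:poly}
Let all models in $\Gamma$ be polyhedral. If $R_U$ is semilinear for every
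$U\in\Gamma$, then $\WF_\Q(\Gamma)$ is NP-complete. Otherwise it is
$\ER$-complete.
\end{theorem}

There is no third case because a polyhedral model cannot bend in one direction
only.

\begin{lemma}\label{lem:saddle}
A polyhedral model is flat, or bends both up and down.
\end{lemma}

\begin{proof}
For fixed $x$ the set $Ux$ is a finite union of polytopes, so $\psi(x,\cdot)$
is piecewise linear. On $\Omega$ the Hessian therefore has the form
\[
  \begin{pmatrix}\psi_{xx}&\psi_{xy}\\ \psi_{xy}^{\mathsf T}&0\end{pmatrix}.
\]
In a semidefinite matrix, a row with zero diagonal entry is zero. So if
$\psi_{xy}\ne0$ at some point, the Hessian is indefinite there.

Suppose instead that $\psi_{xy}=0$ throughout $\Omega$. The function $\psi$ is
the minimum of the distance functions $\psi_P$ of the finitely many polytopes
$P$ making up $U$. Every non-empty open subset of $\Omega$ thus contains a
ball on which $\psi=\psi_P$ for a single $P$. On this ball $u:=\nabla_y\psi$
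is constant, since its derivatives $\psi_{xy}$ and $\psi_{yy}$ vanish. By
\eqref{eq:grad}, applied to $P$,
\[
  \psi(x,y)=u\cdot y-\max_{E\in P}u^{\mathsf T}Ex
\]
on the ball. The right side is piecewise linear. Hence the Hessian vanishes on
a dense subset of $\Omega$, and $U$ is flat.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By Lemma~\ref{lem:flat}, $R_U$ is semilinear if and only if $U$ is flat. The
first case follows from Lemmas~\ref{lem:flat}(iv) and~\ref{lem:nphard}.

In the second case some $U$ bends both ways, by Lemma~\ref{lem:saddle}. It
remains to make the constants in \eqref{eq:taylor} rational. If $P$ has
vertices $E_1,\dots,E_r$, then
\[
  \psi_P(x,y)=\min\Bigl\{t:\ \Bigl\|y-\sum_j\lambda_jE_jx\Bigr\|_\infty\le t,\
  \lambda\ge0,\ \sum_j\lambda_j=1\Bigr\}.
\]
This linear program attains its minimum at a vertex. By Cramer's rule, $\psi$
agrees at each point with one of finitely many rational functions over $\Q$.
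Every non-empty open set therefore contains a ball on which $\psi$ is a single
such function, with non-vanishing denominator. Choosing $z_0$ in such a ball
makes $a,b,c$ rational. Now apply Proposition~\ref{prop:hard} with $K=\Q$.
\end{proof}

\paragraph{Practical reading.} The test is carried out once for the fault
model and does not involve the network. If the model passes it, each site
becomes a finite case distinction of the same kind as a $\ReLU$ node. If it
fails, the problem is $\ER$-hard for any nominal weights at the sites. By
Lemma~\ref{lem:system}(ii), it stays hard when the tolerances are
exponentially small.

\section{Convex fault models}\label{sec:convex}

A convex model can bend in one direction only. A Euclidean ball of errors on
the edges entering a node gives $|y|\le\|x\|_2$, and a Euclidean ball on the
edges leaving a node gives $\|y\|_2\le|x|$. The next two conditions capture
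the structure of these examples.

\begin{definition}
A convex model $U\subseteq\R^{m\times n}$ is \emph{output-finite} if there are
$u_1,\dots,u_r\in\R^m$ such that, for every $x$,
\[
  Ux=\{y:u_i\cdot y\le h(x,u_i)\text{ for }i=1,\dots,r\}.
\]
It is \emph{input-finite} if $\R^n$ is covered by finitely many polyhedral
cones on each of which $h(\cdot,u)$ is linear for every $u$.
\end{definition}

In the first case the sets $Ux$ are polytopes with a common finite supply of
normals. In the second, $U(x+x')=Ux+Ux'$ whenever $x$ and $x'$ lie in a common
cone.

\begin{theorem}\label{thm:convex}
Let all models in $\Gamma$ be convex. There is a real number field $K_0$ such
that the following hold for every $K\supseteq K_0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If all models are input-finite and output-finite, then $\WF_K(\Gamma)$
is NP-complete.
\item If all models are input-finite, or all are output-finite, then
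$\WF_K(\Gamma)\in\MID$.
\item In every other case $\WF_K(\Gamma)$ is $\ER$-complete.
\end{enumerate}
The upper bounds hold for every $K$, including $\Q$.
\end{theorem}

\subsection{From curvature to finiteness}

\begin{proposition}\label{prop:out}
A convex model is output-finite if and only if it does not bend up. In that
case the vectors $u_i$ can be chosen algebraic.
\end{proposition}

\begin{proof}
Suppose that the Hessian is negative semidefinite on $\Omega$. Since $\psi$ is
convex in $y$, we get $\psi_{yy}=0$, and then $\psi_{xy}=0$ by
semidefiniteness. So $\nabla_y\psi$ is constant on each component of $\Omega$.
Let $u_1,\dots,u_r$ be its values, which are algebraic. By \eqref{eq:dual} and
\eqref{eq:grad},
\[
  \psi(x,y)=\max_i\bigl(u_i\cdot y-h(x,u_i)\bigr)
\]
on $\Omega$, and by continuity everywhere. As $Ux=\{y:\psi(x,y)\le0\}$, the
model is output-finite.

Conversely, let $U$ be output-finite. The right side of \eqref{eq:epi} is then
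a linear system in $y'$ with a fixed coefficient matrix. Fourier--Motzkin
elimination turns it into finitely many inequalities
\[
  w\cdot y-\sum_i\lambda_ih(x,u_i)\le ct
\]
with constant $w$, $\lambda\ge0$ and $c\ge0$. Those with $c=0$ always hold,
because \eqref{eq:epi} holds for large $t$. Hence $\psi$ is a maximum of
finitely many concave functions. Every non-empty open set contains a ball on
which $\psi$ equals one of them, so the Hessian is negative semidefinite on
$\Omega$.
\end{proof}

The other sign needs more care. A function that is convex wherever it is
smooth may still have concave kinks. We show that the kinks of this kind lie
over a lower-dimensional set of inputs $x$.

\begin{proposition}\label{prop:in}
For a convex model $U$ the following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $U$ does not bend down;
\item $U$ is input-finite;
\item $R_U$ is a finite union of closed convex sets;
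\item $R_U$ is a countable union of convex sets.
\end{enumerate}
The sets in (iii) can then be chosen semialgebraic.
\end{proposition}

\begin{proof}
Over a cone on which every $h(\cdot,u)$ is linear, $R_U$ is defined by the
linear inequalities $u\cdot y\le h(x,u)$, $u\in\R^m$. So (ii) implies (iii),
which implies (iv). By Lemma~\ref{lem:flat}(ii), (iv) implies (i). We now
derive (ii), with semialgebraic cones, from (i).

Let $\sigma_i$ be the right partial derivative of $\psi$ with respect to
$y_i$. It exists everywhere, by convexity in $y$, and is semialgebraic. Apply
Theorem~\ref{thm:cad} to $\psi,\sigma_1,\dots,\sigma_m$, with the coordinates
$x$ placed first. Let $O$ be an open cell of the induced decomposition of
$\R^n$, and let $V\subseteq O$ be an open ball.

\emph{Step 1: $\psi$ is convex on $V\times\R^m$.} Fix a direction $v$. Almost
every line in that direction avoids the cells of codimension at least two and
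meets the cells of codimension one in finitely many points. By continuity it
suffices to prove convexity along such lines. Between crossing points this
follows from (i).

Let $z\in V\times\R^m$ be a crossing point and $S$ its cell. Since $S$ has
codimension one and lies over the open cell $O$, it is locally the graph of an
analytic function $y_i=\eta(x,y_1,\dots,y_{i-1})$ for some $i$. The unit
vector $e$ of the coordinate $y_i$ is transversal to $S$. Write
$v=v'+\alpha e$ with $v'$ tangent to $S$, and choose an analytic curve
$\gamma$ in $S$ with $\gamma(0)=z$ and $\gamma'(0)=v'$. Then
\[
  z+sv=\gamma(s)+s\alpha e+O(s^2).
\]
The function $\psi$ is Lipschitz, and $\sigma_i$ is a subgradient of it as a
function of $y_i$. For small $s$ of either sign we obtain
\[
  \psi(z+sv)\ \ge\ \psi(\gamma(s))+s\alpha\,\sigma_i(\gamma(s))-O(s^2).
\]
The right side equals $\psi(z)$ at $s=0$ and is differentiable there, because
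$\psi$ and $\sigma_i$ are analytic on $S$. So the left derivative of
$s\mapsto\psi(z+sv)$ at $0$ is at most its right derivative. This proves
convexity along the line.

\emph{Step 2: every $h(\cdot,u)$ is linear on $O$.} By Step~1 the part of
$R_U$ over $V$ is convex. Therefore
$h(x,u)=\max\{u\cdot y:(x,y)\in R_U\}$ is concave in $x\in V$. It is also
convex and positively homogeneous, so it is linear on $V$. Since $O$ is
connected, there is a vector $p_O(u)$ with $h(x,u)=p_O(u)\cdot x$ on all of
$O$.

\emph{Step 3: the cones.} By convexity, $h(x,u)\ge p_O(u)\cdot x$ on $\R^n$.
Hence
\[
  C_O:=\{x:h(x,u)\le p_O(u)\cdot x\text{ for all }u\}
\]
is a closed convex semialgebraic cone containing $O$, and every $h(\cdot,u)$
is linear on it. These finitely many cones cover $\R^n$, because the open
cells are dense. If $C_O$ and $C_{O'}$ have a common interior point, then
$p_O=p_{O'}$ and the cones coincide. Any two distinct cones are thus separated
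by a hyperplane through the origin.

Intersect the resulting half-spaces containing $C_O$. The interior of this
intersection misses every other cone, so it lies in $C_O$. Hence $C_O$ equals
the intersection and is polyhedral.
\end{proof}

\subsection{Deciding systems with one sign of curvature}

Both algorithms end with the same kind of oracle query. Fix finitely many
convex semialgebraic functions, each finite on its whole space. Consider a sum
\begin{equation}\label{eq:sum}
  G(z)=\sum_jc_j\,g_j(A_jz+b_j),\qquad c_j\ge0,
\end{equation}
in which each $g_j$ is one of the fixed functions. By the sum and chain rules
for subdifferentials \cite[Thms.~23.8 and 23.9]{Rock}, $z$ minimises $G$ if
and only if
\[
  \exists(w_j)_j:\quad w_j\in\partial g_j(A_jz+b_j)\ \text{ for all }j,\qquad
  \sum_jc_jA_j^{\mathsf T}w_j=0 .
\]
The graph of each $\partial g_j$ is a fixed semialgebraic set, so this is an
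existential formula $\mathrm{Min}(z)$ of polynomial size. It may contain
constants $2^{2^k}$ with $k$ polynomially bounded, since these are defined by
repeated squaring.

Suppose that $G$ has a minimiser and that a quantifier-free formula $\Theta$
has the same truth value at all minimisers. Then
\begin{equation}\label{eq:both}
  \exists z\,\bigl(\mathrm{Min}(z)\wedge\Theta(z)\bigr)\iff
  \forall z\,\bigl(\mathrm{Min}(z)\rightarrow\Theta(z)\bigr),
\end{equation}
so this truth value is decided in $\ER\cap\FER$.

\begin{proposition}\label{prop:mid}
If the models in $\Gamma$ are convex and are all input-finite or all
output-finite, then $\WF_K(\Gamma)\in\MID$.
\end{proposition}

\begin{proof}
Guess the phases and form the $\Gamma$-system of Lemma~\ref{lem:system}(i), in
variables $z$. Apply Theorem~\ref{thm:gap} to the set of $r$ for which there
is a solution with $\|z\|_\infty\le r$. It shows that we may add bounds
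$|z_i|\le2^{2^k}$, for a polynomially bounded $k$, without changing
solvability.

\emph{Input-finite models.} For each site guess one of the convex sets in
Proposition~\ref{prop:in}(iii). Let $G$ be the sum of the distances from the
tuples $(x,y)$ to the guessed sets, plus $\max(0,\ell(z))$ for each linear
constraint $\ell(z)\le0$. This has the form \eqref{eq:sum}, and the bounds on
$z$ make it coercive. The guessed system is solvable if and only if
$\min G=0$. Use \eqref{eq:both} with $\Theta(z)$ the formula $G(z)=0$.

\emph{Output-finite models.} The system now consists of inequalities
$f_i(z)\ge0$ in which each $f_i$ is convex: it is affine or has the form
$h(x,u)-u\cdot y$ for one of finitely many fixed $u$. For a set $J$ of indices
and $M\ge0$ put
\[
  G_{J,M}(z):=\|z\|_2^2+M\sum_{i\in J}\max(0,f_i(z)).
\]
Note that this penalises the side on which the constraints in $J$ hold. The
function is strictly convex and coercive, so it has a unique minimiser
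$z_{J,M}$. We claim that, if the system is solvable, there is a $J$ for which
$z_{J,M}$ is a solution for all large $M$.

The solution set is compact. Let $z^*$ be a solution of \emph{largest}
Euclidean norm, put $J:=\{i:f_i(z^*)=0\}$, and choose
$w_i\in\partial f_i(z^*)$ for $i\in J$. Suppose that some $v$ satisfies
$z^*\cdot v>0$ and $w_i\cdot v\ge0$ for all $i\in J$. For small $s>0$ we then
have $f_i(z^*+sv)\ge s\,w_i\cdot v\ge0$ for $i\in J$, while the other
constraints hold by continuity. This is a solution of larger norm, which is
impossible. By Farkas' lemma there are $\lambda_i\ge0$ with
\[
  2z^*+\sum_{i\in J}\lambda_iw_i=0 .
\]
For $M\ge\lambda_i$ the vector $\lambda_iw_i$ is a subgradient of
$M\max(0,f_i)$ at $z^*$. So $0\in\partial G_{J,M}(z^*)$ for all large $M$,
which means $z_{J,M}=z^*$ and proves the claim.

For any $J$, the set of $M\ge0$ such that $z_{J,M}$ solves the system has an
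existential definition of polynomial size. If this set contains a ray, then by
Theorem~\ref{thm:gap} it contains $M_0:=2^{2^{k'}}$, for a polynomially
bounded $k'$ independent of $J$. The system is therefore solvable if and only
if $z_{J,M_0}$ is a solution for some $J$. Guess $J$ and use \eqref{eq:both}
with $\Theta$ the system itself.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
In case (a) all models are flat, by Propositions~\ref{prop:out}
and~\ref{prop:in}. Apply Lemmas~\ref{lem:flat}(iv) and~\ref{lem:nphard}. Case
(b) is Proposition~\ref{prop:mid}. In case (c), some model is not
output-finite and hence bends up, and some model is not input-finite and hence
bends down. Apply Lemma~\ref{lem:gadget} and Proposition~\ref{prop:hard}. The
field $K_0$ is generated by the constants of Lemma~\ref{lem:nphard} and, in
case (c), those of Lemma~\ref{lem:gadget}.
\end{proof}

\begin{remark}[The intermediate case]
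The relations $\|y\|_2\le|x|$ and $|y|\le\|x\|_2$ express, respectively, that
a sum of Euclidean lengths of integer vectors is at most or at least a given
integer. Such comparisons are a long-standing obstacle to membership in NP
\cite{Compendium}, so replacing the bound in (b) by NP would require progress
on sums of square roots. On the other side, no set of models in (b) is
$\ER$-hard unless $\ER=\MID$. That equality is open; it would follow from the
conjecture $\ER=\NP^{\mathrm{PosSLP}}$ recorded in \cite{Compendium}. The
distinctions in the next corollary need no assumption.
\end{remark}

\begin{corollary}\label{cor:mip}
Let $U$ be convex, and let $R_U^1$ be the part of $R_U$ with
$\|x\|_\infty\le1$. Allow real coefficients and unbounded integer variables.
Then $R_U^1$ is a projection of the feasible set of a mixed-integer convex
program if and only if $U$ is input-finite. It is a projection of the feasible
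set of a mixed-integer linear program if and only if $U$ is both input-finite
and output-finite.
\end{corollary}

\begin{proof}
Under the stated conditions $R_U^1$ is a finite union of compact convex sets
$C_j$, which in the second case are polytopes. Such a union is described by
$z=\sum_jz_j$, $z_j\in b_jC_j$, $\sum_jb_j=1$, with integers $b_j\ge0$. The
constraints $z_j\in b_jC_j$ define closed convex cones, and polyhedral ones in
the second case.

Conversely, fixing the integer variables writes $R_U^1$ as a countable union
of convex sets or of polyhedra. The same then holds for $R_U$, which is the
union of the integer dilates of $R_U^1$. Apply Lemma~\ref{lem:flat} and
Propositions~\ref{prop:out} and~\ref{prop:in}.
\end{proof}

\paragraph{Practical reading.} A verifier built on mixed-integer linear
programming, such as \cite{Tjeng}, can encode a convex fault model exactly,
site by site, only in case (a). Replacing its linear solver by a convex one
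adds the input-finite models and no others. Models also have to be examined
together: an input-finite and an output-finite model, neither of them flat,
fall into case (c) when they occur in the same network.

\section{Explicit criteria}\label{sec:examples}

\subsection{Polytopes}

Call an edge of a polytope $U$ \emph{product-exposed} if, for some vectors $u$
and $x$, it is the set of maximisers of $E\mapsto u^{\mathsf T}Ex$ on $U$. A
segment counts as a product-exposed edge of itself. The \emph{rank} of an edge
is the rank of the difference of its endpoints.

\begin{theorem}\label{thm:edge}
Let $\Gamma$ consist of polytopes with rational vertices. Then
$\WF_\Q(\Gamma)$ is NP-complete if all their product-exposed edges have rank
one, and $\ER$-complete otherwise.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:saddle} and Proposition~\ref{prop:in}, such a polytope $U$
is flat if and only if it is input-finite. In view of Theorem~\ref{thm:poly},
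it suffices to show that this is equivalent to the condition on edges.

Suppose that $(x_0,u_0)$ exposes an edge $[E,E']$ such that $G:=E-E'$ has rank
at least two. Near $(x_0,u_0)$ no other vertex is optimal, so
\[
  h(x,u)=u^{\mathsf T}E'x+\max(0,u^{\mathsf T}Gx).
\]
We may assume $G^{\mathsf T}u_0\ne0$. Otherwise add to $u_0$ a small vector
orthogonal to $Gx_0$ and outside $\ker G^{\mathsf T}$; one exists because this
kernel has codimension at least two. For every $u$ near $u_0$, the function
$h(\cdot,u)$ is now non-differentiable on a relatively open part of the
hyperplane $(G^{\mathsf T}u)^\perp$ near $x_0$. Since $G$ has rank at least
two, infinitely many hyperplanes arise in this way. For an input-finite model,
all $h(\cdot,u)$ are differentiable outside one finite union of hyperplanes.
So $U$ is not input-finite.

Suppose now that all product-exposed edges have rank one. For every pair of
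vertices whose difference is a rank-one matrix $ab^{\mathsf T}$, remove the
hyperplane $b^\perp$ from $\R^n$ and the hyperplane $a^\perp$ from $\R^m$. Let
$C$ and $C'$ be components of what remains of these two spaces. At a point
$(x,u)\in C\times C'$, any two optimal vertices differ by a matrix of rank at
least two. By hypothesis, the optimal face is then not an edge.

If the optimal face is not a vertex, it therefore has three affinely
independent vertices. This gives
$u^{\mathsf T}Gx=u^{\mathsf T}G'x=0$ for two non-proportional vertex
differences $G,G'$ of rank at least two. Bilinear forms of rank at least two
are irreducible polynomials, so these points lie in an algebraic set of
codimension at least two. Its complement in $C\times C'$ is connected, and on
that complement the optimal vertex is unique and locally constant. Hence one
vertex is optimal on all of $C\times C'$. By continuity in $u$, every
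$h(\cdot,u)$ is linear on the closure of $C$, and $U$ is input-finite.
\end{proof}

\subsection{Weight sharing}

In the box specifications of \cite{Wurm}, each parameter ranges over its own
interval and may be read on several edges. A parameter is \emph{inexact} if
its interval has positive length. Its \emph{pattern} is the $0/1$ matrix of
the edges that read it, with rows indexed by their heads and columns by their
tails. A pattern has rank one exactly when these edges form a complete
bipartite graph.

\begin{proposition}\label{prop:few}
For every fixed $k$, reachability under a rational box specification is in NP
if all but at most $k$ inexact parameters have patterns of rank one. In
particular, for $\ReLU$ networks the problem with a single inexact parameter
is NP-complete.
\end{proposition}

\begin{proof}
A parameter with pattern $ab^{\mathsf T}$ and tolerance $\delta$ contributes
the extra signal $ta$, where $t$ is subject only to $|t|\le\delta|b\cdot x|$.
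This is the Oettli--Prager substitution \cite{OP}. Guess the sign of
$b\cdot x$ for each such parameter, and the phases of the nodes. What remains
is a linear system whose coefficients are affine in the vector $\theta$ of the
at most $k$ other inexact parameters.

Guess a square subsystem as in Lemma~\ref{lem:flat}(iv). Cramer's rule gives
its solution as quotients of polynomials in $\theta$. These have polynomially
bounded degree and can be computed by interpolation. It remains to decide
whether, for some $\theta$ in its box, the determinant is non-zero and this
solution satisfies the whole system. That is an existential sentence in at
most $k$ variables, decidable in polynomial time \cite{BPR}. NP-hardness for
$\ReLU$ networks holds already without faults \cite{Katz,SL}.
\end{proof}

\begin{corollary}\label{cor:sharing}
Let $\mathcal P$ be any non-empty class of non-zero patterns. Reachability
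under rational box specifications whose inexact parameters have patterns in
$\mathcal P$ is NP-complete if all these patterns have rank one, and
$\ER$-complete otherwise. This holds for identity networks and for $\ReLU$
networks. In particular, the problem without sharing is NP-complete.
\end{corollary}

\begin{proof}
Membership in NP is Proposition~\ref{prop:few} with $k=0$, and membership in
$\ER$ is immediate. For the lower bounds choose $G\in\mathcal P$, of rank at
least two if possible. Apply Theorem~\ref{thm:edge} to the segment $[-G,G]$,
with nominal matrix $W=G$ in Lemma~\ref{lem:system}(ii).
\end{proof}

\paragraph{Practical reading.} The number of edges reading a parameter does
not determine its cost. A parameter used on every edge between two groups of
nodes needs one Boolean variable. A filter weight used at two positions of a
convolution already has a pattern of rank two.

\subsection{Norm balls}

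\begin{corollary}\label{cor:norm}
Let $\|\cdot\|_\alpha$ and $\|\cdot\|_\beta$ be semialgebraic norms on $\R^n$
and $\R^m$. The unit ball of the induced operator norm is input-finite if and
only if $\|\cdot\|_\alpha$ is polyhedral, and output-finite if and only if
$\|\cdot\|_\beta$ is polyhedral. For $m,n\ge2$, the spectral ball and the
Frobenius ball each give an $\ER$-complete problem over $\Q$. So does the pair
of operator-norm balls with $(\alpha,\beta)=(1,2)$ and $(2,\infty)$.
\end{corollary}

\begin{proof}
Matrices of rank one show that the transfer relation is
$\|y\|_\beta\le\|x\|_\alpha$. Thus $Ux$ is a dilate of the unit ball of
$\|\cdot\|_\beta$, and $h(\cdot,u)$ is a multiple of $\|\cdot\|_\alpha$. This
gives the first statement. The Frobenius and spectral norms agree on matrices
of rank one, so both balls give $\|y\|_2\le\|x\|_2$.

Set all but two coordinates of $x$ and $y$ to zero, and let
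$|s|,|t|\le\frac12$. With $x=(1,0)$ and $y=(s,1-t/2)$ the relation says
$t\ge2-2\sqrt{1-s^2}$. With $x$ and $y$ exchanged it says
$t\le2-2\sqrt{1-s^2}$. The first construction also works for
$(\alpha,\beta)=(1,2)$ and the second for $(2,\infty)$. Since
$2-2\sqrt{1-s^2}=s^2+O(s^4)$, Proposition~\ref{prop:hard} applies over $\Q$.
\end{proof}

\begin{remark}[Safety]
Consider the question whether all faults and all inputs in $A$ keep the output
inside an open half-space. Its complement is a special case of
$\WF_K(\Gamma)$. Conversely, following \cite{Wurm}, append $\ReLU$ nodes that
add up the violations of the inequalities in $B$. The sum is always positive
exactly when $B$ is unreachable. So, with $\ReLU$ nodes available, all our
classifications hold for this safety problem with each class replaced by the
class of complements.
\end{remark}

\section{Summary and open problems}

Table~\ref{tab:models} lists some common fault models. All upper bounds
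concern a single evaluation of the faulty network. Two evaluations under the
same fault correspond to the model $\{\operatorname{diag}(E,E):E\in U\}$,
which has to be classified in its own right.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
fault model & transfer relation & reachability\\
\midrule
one interval per edge & $|y|\le|x|$ & NP-complete\\
sharing pattern $ab^{\mathsf T}$ & $y=ta,\ |t|\le|b\cdot x|$ & NP-complete\\
$\ell_1$ budget per row & $\|y\|_\infty\le\|x\|_\infty$ & NP-complete\\
Euclidean budget per column & $\|y\|_2\le\|x\|_1$ & in $\MID$\\
Euclidean budget per row & $\|y\|_\infty\le\|x\|_2$ & in $\MID$\\
sites of both Euclidean types & both of the above & $\ER$-complete\\
Frobenius or spectral ball & $\|y\|_2\le\|x\|_2$ & $\ER$-complete\\
sharing pattern $G$ of rank $\ge2$ & $y=\theta Gx,\ |\theta|\le1$ &
$\ER$-complete\\
\bottomrule
\end{tabular}
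\caption{Reachability under faults for rational instances. The norm balls are
taken on blocks of a fixed size $m\times n$ with $m,n\ge2$.}
\label{tab:models}
\end{table}

Four questions remain.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Can the classification be extended to models that are neither convex nor
polyhedral? Lemmas~\ref{lem:flat} and~\ref{lem:gadget} apply to them, but
Propositions~\ref{prop:out} and~\ref{prop:in} use the convexity of $Ux$.
\item Do all non-flat models in case (b) of Theorem~\ref{thm:convex} give
problems of the same complexity?
\item Is every set of models in case (c) already $\ER$-hard over $\Q$? Our
reduction needs curved arcs with a rational Taylor polynomial of order two.
\item How hard is it to test the criterion of Theorem~\ref{thm:edge} when the
polytope is part of the input?
\end{enumerate}

\begin{thebibliography}{99}
\small

\bibitem{AAM} M.~Abrahamsen, A.~Adamaszek and T.~Miltzow. The art gallery
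problem is $\exists\mathbb R$-complete. \emph{J. ACM} 69, 2022.

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real
Algebraic Geometry}. 2nd edition, Springer, 2006.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic
Geometry}. Springer, 1998.

\bibitem{BJO} M.~Bodirsky, P.~Jonsson and T.~von Oertzen. Essential convexity
and complexity of semi-algebraic constraints. \emph{Log. Methods Comput. Sci.}
8, 2012.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem{HJ} R.~J.~Hillestad and S.~E.~Jacobsen. Reverse convex programming.
\emph{Appl. Math. Optim.} 6, 1980.

\bibitem{Hladik} M.~Hlad\'ik. An overview of polynomially computable
characteristics of special interval matrices. arXiv:1711.08732, 2017.

\bibitem{HHC} J.~Hor\'a\v{c}ek, M.~Hlad\'ik and M.~\v{C}ern\'y. Interval
linear algebra and computational complexity. arXiv:1602.00349, 2016.

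\bibitem{Katz} G.~Katz, C.~Barrett, D.~Dill, K.~Julian and M.~Kochenderfer.
Reluplex: an efficient SMT solver for verifying deep neural networks.
\emph{CAV}, 2017.

\bibitem{LVZ} M.~Lubin, J.~P.~Vielma and I.~Zadik. Mixed-integer convex
representability. \emph{Math. Oper. Res.} 47, 2022.

\bibitem{MPP} D.~Marker, Y.~Peterzil and A.~Pillay. Additive reducts of real
closed fields. \emph{J. Symbolic Logic} 57, 1992.

\bibitem{MS} T.~Miltzow and R.~F.~Schmiermann. On classifying continuous
constraint satisfaction problems. \emph{FOCS}, 2021. arXiv:2106.02397.

\bibitem{OP} W.~Oettli and W.~Prager. Compatibility of approximate solution of
linear equations with given error bounds for coefficients and right-hand
sides. \emph{Numer. Math.} 6, 1964.

\bibitem{PA} P.~Prabhakar and Z.~R.~Afzal. Abstraction based output range
analysis for neural networks. \emph{NeurIPS}, 2019.

\bibitem{Ramana} M.~V.~Ramana. An exact duality theory for semidefinite
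programming and its complexity implications. \emph{Math. Program.} 77, 1997.

\bibitem{Rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University
Press, 1970.

\bibitem{SL} M.~S\"alzer and M.~Lange. Reachability is NP-complete even for
the simplest neural networks. \emph{Reachability Problems}, 2021.

\bibitem{Compendium} M.~Schaefer, J.~Cardinal and T.~Miltzow. The existential
theory of the reals as a complexity class: a compendium. arXiv:2407.18006,
2024.

\bibitem{Tjeng} V.~Tjeng, K.~Xiao and R.~Tedrake. Evaluating robustness of
neural networks with mixed integer programming. \emph{ICLR}, 2019.

\bibitem{WJPK} T.~Winkler, S.~Junges, G.~A.~P\'erez and J.-P.~Katoen. On the
complexity of reachability in parametric Markov decision processes.
arXiv:1904.01503, 2019.

\bibitem{Wurm} A.~Wurm. Security properties of neural networks as decision
problems. arXiv:2609.39768, 2026.

\end{thebibliography}

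\end{document}
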